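\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\ma}[1]{\mathsf{#1}}
\newcommand{\T}{{\intercal}}
\newcommand{\KL}{K{\L}}

\title[A short convergence proof for multi-view reconstruction]{A short convergence proof for image reconstruction from multi-view measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the convergence theorem of Puy and Vandergheynst for the joint registration and reconstruction of images from multi-view measurements. The original proof invokes an abstract theorem on descent methods for Kurdyka--{\L}ojasiewicz functions. Such theorems are established by confining the iterates to a region where the Kurdyka--{\L}ojasiewicz inequality holds, summing the step lengths, and applying Cauchy's criterion. We replace these three stages by one observation: an explicit upper bound on the distance to a cluster point cannot increase once it is small. No abstract convergence theorem is used and no series is summed. The proof covers the whole theorem, under a weaker smoothness assumption that also admits cubic convolution interpolation.
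\end{abstract}

\maketitle

\section{Introduction}

When a scene is measured from several unknown viewpoints, the images and the geometric transformations relating them have to be estimated together. This happens, for example, in multi-frame super-resolution and in compressed sensing with a moving camera. The resulting optimization problem is non-convex, and is usually treated by updating the images and the transformations in turn.

It is easy to make the objective decrease along such a scheme, and harder to show that the estimates themselves converge. Puy and Vandergheynst \cite{PV} designed an algorithm with both properties. In the present work, we give a simpler proof of their result.

\subsection{Problem formulation}
In the model of \cite{PV}, the $j$th of $l$ observers records
\[
y_j=\ma{A}_j\big(\ma{S}(\theta_j)x_0+x_j\big)+\text{noise}\in\R^m .
\]
Here $x_0\in\R^n$ is a shared background image, $x_j\in\R^n$ accounts for occlusions, and $\ma{A}_j\in\R^{m\times n}$ is known. The interpolation matrix $\ma{S}(\theta_j)\in\R^{n\times n}$ applies a transformation with parameters $\theta_j\in\R^q$, which are restricted to a non-empty compact box $\Theta_j$. We write $x=(x_0,\dots,x_l)$, $\theta=(\theta_1,\dots,\theta_l)$, $z=(x,\theta)$ and $\Theta=\Theta_1\times\dots\times\Theta_l$. The algorithm, recalled in Section~\ref{sec:method}, produces estimates $z^k=(x^k,\theta^k)$ that decrease a regularized least-squares functional $L$. The main task is to show that, if they are bounded and $L$ has the Kurdyka--{\L}ojasiewicz (\KL) property, they converge to a critical point of $L$.

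\subsection{Related works}
\label{sec:related}
The use of gradient inequalities to prove convergence goes back to {\L}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}, and was carried over to algorithms in \cite{AMA,AB,ABRS}. The proof in \cite{PV} checks the hypotheses of a theorem of Attouch, Bolte and Svaiter \cite[Theorem 6.2]{ABS}, which itself rests on \cite[Theorem 2.9]{ABS}. Results of this type start from a one-step inequality of Attouch, Bolte, Redont and Soubeyran \cite[(25)]{ABRS}, derived again as \eqref{eq:onestep} below. This inequality is only available near a cluster point, and there are two standard ways to continue.

The first is a trapping argument \cite{ABRS,ABS,FGP,BMMN}. One selects an iterate satisfying an entry condition, and proves that its successors stay in a ball by an induction in which the one-step inequality is summed over all previous indices. One then deduces that the trajectory has finite length, and concludes with Cauchy's criterion.

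The second is the method of Bolte, Sabach and Teboulle \cite{BST}; see \cite[Appendix]{BSTV} for a concise account and \cite{Tao} for a recent use. One shows that the set of all cluster points is compact, that it attracts the sequence, and that the objective is constant on it. A finite covering then makes the \KL{} inequality uniform around this set. Summation and Cauchy's criterion again end the proof. These two routes are the simplest we know of.

Let us also mention that the dichotomy between convergence and escape to infinity already appears in \cite{ABRS}, and that backtracking with locally Lipschitz gradients is analyzed near a single cluster point in \cite{JKM}.

\subsection{Main contribution and organization of the paper}
Our proof fixes one cluster point $z^*$ and follows the quantity
\[
V_k=\norm{z^k-z^*}+\norm{z^k-z^{k-1}}+c\,\varphi\big(L(z^k)-L(z^*)\big),
\]
where $\varphi$ comes from the \KL{} property at $z^*$ and $c>0$ is a constant. If $V_k$ is small, then $z^k$ is close to $z^*$, so the one-step inequality applies, and one triangle inequality gives $V_{k+1}\le V_k$. Since $V_k$ tends to zero along a subsequence, it tends to zero. This replaces everything that follows the one-step inequality in either route above.

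The closest antecedent of $V_k$ is the entry condition of the trapping argument, see \cite[(16)]{ABRS} and the proof of Theorem 1 in \cite{BMMN}. It involves a similar sum, with a square root of the objective gap as middle term, and serves there to select the starting index. The observation that, with the last step length as middle term, the sum is itself monotone is, to our knowledge, new. The descent estimates and the use of the quadratic part of the Huber function follow \cite{PV}, and the subgradient bound is of the type used in \cite{ABRS,PV}. We prove all of them.

Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:conv} states and proves the theorem, with two routine facts about cluster points checked in the appendix. Section~\ref{sec:concl} concludes.

\subsection{Notations and definitions}
We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm, $\ma{I}$ for an identity matrix, and $\iota_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere. The limiting subdifferential is denoted by $\partial$, and $z$ is a critical point of $L$ if $0\in\partial L(z)$. Minimizers are critical \cite[Theorem 10.1]{RW}. If $F$ is proper, lower semicontinuous and convex, and $G$ is $\mathcal{C}^1$ near $z$, then \cite[8.8(c) and 8.12]{RW}
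\begin{equation}
\label{eq:sum}
\partial(F+G)(z)=\partial F(z)+\nabla G(z),\qquad
\partial F(z)=\{v: F(u)\ge F(z)+\scp{v}{u-z}\ \text{for all } u\}.
\end{equation}

Following \cite{ABRS}, $L$ has the \emph{\KL{} property at} $z^*$ if there are $r,\eta>0$ and a continuous concave function $\varphi\colon[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\begin{equation}
\label{eq:KL}
\varphi'\big(L(z)-L(z^*)\big)\,\norm{v}\ge1
\end{equation}
whenever $\norm{z-z^*}<r$, $0<L(z)-L(z^*)<\eta$ and $v\in\partial L(z)$. It has the \emph{\KL{} property} if this holds at every $z^*$ with $\partial L(z^*)\neq\emptyset$.

\section{The alternating descent technique}
\label{sec:method}
In this section, we recall the functional and the two steps of the algorithm of \cite{PV}. For each step, we check that it can be carried out and quantify the decrease it achieves.

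\subsection{The non-convex functional}
\label{sec:setting}
Let $f\colon\R^{(l+1)n}\to\R\cup\{+\infty\}$ be a proper lower semicontinuous convex prior, and let $\kappa>0$. The objective is
\begin{equation}
\label{eq:L}
L=F+\kappa Q,\qquad F(z)=f(x)+\iota_\Theta(\theta),\qquad
Q(z)=\sum_{j=1}^l\norm{\ma{A}_j(\ma{S}(\theta_j)x_0+x_j)-y_j}^2 .
\end{equation}
The algorithm also uses a matrix $\Psi$ with $(l+1)n$ rows, a constant $\mu>0$, and weights $\lambda_x^k$ and $\lambda_\theta$. We assume throughout that
\begin{itemize}
\item[(A1)] $L$ is bounded below;
\item[(A2)] $\ma{S}$ is differentiable with locally Lipschitz derivative (for instance, $\ma{S}$ is $\mathcal{C}^2$);
\item[(A3)] $\Psi\Psi^\T=\ma{I}$, and $0<\underline\lambda\le\lambda_x^k,\lambda_\theta\le\bar\lambda$ for all $k$.
\end{itemize}
By (A2), for each $R>0$, the gradient $\nabla Q$ has a Lipschitz constant $\Lambda_R$ on the compact convex set $K_R=\{x:\norm{x}\le R\}\times\Theta$.

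\subsection{First step of the algorithm}
The cost of changing the images by $u$ is $g(u)=h_\mu(\Psi^\T u)$, where $h_\mu$ is the Huber function\footnote{The second branch is printed as $|t|+\mu/2$ in \cite{PV}. This is a misprint, since $h_\mu$ is used there as a smooth convex function.}
\[
h_\mu(\alpha)=\sum_i h(\alpha_i),\qquad
h(t)=\begin{cases}t^2/(2\mu),&|t|<\mu,\\ |t|-\mu/2,&|t|\ge\mu.\end{cases}
\]
The function $g$ is continuous and non-negative, with $g(0)=0$. It is coercive because $\norm{\Psi^\T u}=\norm{u}$. If $g(u)<\mu/2$, all entries of $\Psi^\T u$ lie in $(-\mu,\mu)$. Hence
\begin{equation}
\label{eq:quad}
g(u)=\norm{u}^2/(2\mu)\quad\text{on the open set }\{g<\mu/2\}.
\end{equation}

Given $x^k$ and $\theta^k\in\Theta$, the first step takes for $x^{k+1}$ any solution of
\begin{equation}
\label{eq:step1}
\min_x\ L(x,\theta^k)+\frac{\lambda_x^k}{2}\,g(x-x^k).
\end{equation}
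This objective is proper, lower semicontinuous and, by (A1), coercive. A solution therefore exists, and $L(x^{k+1},\theta^k)$ is finite. Comparison with $x=x^k$ gives
\begin{equation}
\label{eq:dec1}
L(x^{k+1},\theta^k)+\frac{\lambda_x^k}{2}\,g(x^{k+1}-x^k)\le L(z^k).
\end{equation}

\subsection{Second step of the algorithm}
The views are now treated separately. Fix $j$, and let $Q_j(\theta_j)$ be the $j$th term of $Q(x^{k+1},\theta)$. Let $\ma{J}$ be the Jacobian of $\theta_j\mapsto\ma{S}(\theta_j)x_0^{k+1}$ at $\theta_j^k$, and let $\ma{H}=2(\ma{A}_j\ma{J})^\T(\ma{A}_j\ma{J})$. For $i=1,2,\dots$, let $\delta_i$ be the minimizer of the strictly convex model
\begin{equation}
\label{eq:step2}
P_i(\delta)=\scp{\nabla Q_j(\theta_j^k)}{\delta}+\tfrac12\scp{\delta}{(\ma{H}+2^i\lambda_\theta\ma{I})\delta}
\end{equation}
over the box $\Theta_j-\theta_j^k$. The algorithm selects the first $i$ such that
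\begin{equation}
\label{eq:test}
Q_j(\theta_j^k+\delta_i)+\frac{\lambda_\theta}{2}\norm{\delta_i}^2\le Q_j(\theta_j^k)+P_i(\delta_i),
\end{equation}
and sets $\theta_j^{k+1}=\theta_j^k+\delta_i$. This is the test of \cite{PV}, with one term moved to the left. We write $\ma{M}_j^{k+1}=\ma{H}+2^i\lambda_\theta\ma{I}$ for the selected matrix.

Let $R\ge\norm{x^{k+1}}$ be positive. Then $\nabla Q_j$ is $\Lambda_R$-Lipschitz on $\Theta_j$, and integration along a segment gives
\[
Q_j(\theta_j^k+\delta_i)\le Q_j(\theta_j^k)+\scp{\nabla Q_j(\theta_j^k)}{\delta_i}+\frac{\Lambda_R}{2}\norm{\delta_i}^2 .
\]
As $\ma{H}$ is positive semi-definite, \eqref{eq:test} holds as soon as $(2^i-1)\lambda_\theta\ge\Lambda_R$. So the search stops, at an index bounded in terms of $R$. Since $\ma{H}$ is a continuous function of $(x^{k+1},\theta^k)\in K_R$, there is a constant $C_R$, independent of $j$ and $k$, such that
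\begin{equation}
\label{eq:M}
\norm{\ma{M}_j^{k+1}}\le C_R\quad\text{whenever }\norm{x^{k+1}}\le R.
\end{equation}
Finally, $P_i(\delta_i)\le P_i(0)=0$. Multiplying \eqref{eq:test} by $\kappa$ and adding over the $l$ views thus yields
\begin{equation}
\label{eq:dec2}
L(z^{k+1})+\frac{\kappa\lambda_\theta}{2}\norm{\theta^{k+1}-\theta^k}^2\le L(x^{k+1},\theta^k).
\end{equation}

\section{Convergence analysis}
\label{sec:conv}
In this section, we first prove the convergence of the method, which is summarized in Algorithm~1. We then give an example where the weaker assumption (A2) matters, and discuss the scope of the argument.

\begin{algorithm}
\caption{(Puy and Vandergheynst \cite{PV})}
\begin{algorithmic}
\STATE \textbf{Initialization:} $x^0=0$ and $\theta^0\in\Theta$.
\FOR{$k=0,1,2,\dots$}
\STATE 1) Choose a solution $x^{k+1}$ of \eqref{eq:step1}.
\STATE 2) For each $j$, set $\theta_j^{k+1}=\theta_j^k+\delta_i$, with the least $i\ge1$ satisfying \eqref{eq:test}.
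\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{General convergence result}
The following statement contains Theorem 1 of \cite{PV}, where $\ma{S}$ is assumed to be $\mathcal{C}^2$ and the third point is stated for bounded sequences.

\begin{theorem}
\label{th:main}
Let $L$ be given by \eqref{eq:L} and assume \textup{(A1)--(A3)}. Then the sequence $z^k=(x^k,\theta^k)$ of Algorithm~1 is well defined and has the following properties.
\begin{enumerate}
\item The values $L(z^k)$ are non-increasing. More precisely, for all $k\ge0$,
\begin{equation}
\label{eq:dec}
L(z^{k+1})+\frac{\underline\lambda}{2}\Big[\kappa\norm{\theta^{k+1}-\theta^k}^2+h_\mu\big(\Psi^\T(x^{k+1}-x^k)\big)\Big]\le L(z^k).
\end{equation}
\item $\norm{x^{k+1}-x^k}+\norm{\theta^{k+1}-\theta^k}\to0$.
\item Every cluster point $z^*$ of $(z^k)$ is critical, and if $L$ has the \KL{} property at $z^*$, then $z^k\to z^*$. In particular, if $L$ has the \KL{} property and $(x^k)$ is bounded, then $(z^k)$ converges to a critical point of $L$.
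\end{enumerate}
\end{theorem}

\begin{proof}
We saw in Section~\ref{sec:method} that both steps can be carried out. The first point follows from \eqref{eq:dec1} and \eqref{eq:dec2}.

For the second point, the values $L(z^k)$, $k\ge1$, are finite, non-increasing and bounded below, so they have a finite limit $L^*$. The bracket in \eqref{eq:dec} therefore tends to zero, and there is $k_0\ge2$ such that $g(x^k-x^{k-1})<\mu/2$ for all $k\ge k_0$. Set $d_k=\norm{z^k-z^{k-1}}$ and $a=\frac12\underline\lambda\min\{\kappa,1/(2\mu)\}$. By \eqref{eq:quad} and \eqref{eq:dec},
\begin{equation}
\label{eq:a}
a\,d_{k+1}^2\le L(z^k)-L(z^{k+1})\qquad(k\ge k_0).
\end{equation}
Hence $d_k\to0$.

For the third point, let $z^*$ be a cluster point. One exists if $(x^k)$ is bounded, because $\Theta$ is compact. The optimality conditions of the two steps give the following facts, which are checked in Appendix~\ref{app}.
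\begin{itemize}
\item[(F1)] There is $b>0$ such that, whenever $k\ge k_0$ and $\norm{z^k-z^*}\le1$, some $v^k\in\partial L(z^k)$ satisfies $\norm{v^k}\le b\,d_k$.
\item[(F2)] $L(z^*)=L^*$ and $0\in\partial L(z^*)$.
\end{itemize}
Suppose that $L$ has the \KL{} property at $z^*$, and take $r,\eta,\varphi$ as in \eqref{eq:KL}, with $r\le1$. By (F2), the gaps $e_k=L(z^k)-L(z^*)$ decrease to zero. Enlarge $k_0$ so that $e_{k_0}<\eta$, and define
\[
V_k=\norm{z^k-z^*}+d_k+\frac ba\,\varphi(e_k)\qquad(k\ge k_0).
\]
We claim that
\begin{equation}
\label{eq:key}
V_k<r\quad\Longrightarrow\quad V_{k+1}\le V_k .
\end{equation}
Indeed, let $V_k<r$, so that $\norm{z^k-z^*}<r$. If $e_k=0$, then $z^{k+1}=z^k$ by \eqref{eq:a}, and $V_{k+1}=V_k-d_k$. If $e_k>0$, then \eqref{eq:KL} and (F1) give $b\,d_k\,\varphi'(e_k)\ge1$, and in particular $d_k>0$. Using in turn the concavity of $\varphi$, this bound together with \eqref{eq:a}, and $(d_{k+1}-d_k)^2\ge0$, we get
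\begin{equation}
\label{eq:onestep}
\frac ba\big(\varphi(e_k)-\varphi(e_{k+1})\big)\ \ge\ \frac ba\,\varphi'(e_k)(e_k-e_{k+1})\ \ge\ \frac{d_{k+1}^2}{d_k}\ \ge\ 2d_{k+1}-d_k .
\end{equation}
From $k$ to $k+1$, the first term of $V_k$ grows by at most $d_{k+1}$, and the second changes by $d_{k+1}-d_k$. By \eqref{eq:onestep}, the third drops by at least the sum of these two amounts. This proves \eqref{eq:key}.

Along a subsequence converging to $z^*$, all three terms of $V_k$ tend to zero. For any $\varepsilon\in(0,r)$, some $V_k$ is thus smaller than $\varepsilon$, and by \eqref{eq:key} so are all the later ones. Therefore $\norm{z^k-z^*}\le V_k\to0$.
\end{proof}

\subsection{An example of admissible interpolation}
In \cite{PV}, the entries of $\ma{S}(\theta_j)$ are the values of a kernel at the points $\tau_{\theta_j}(u)-u'$, where $u,u'$ run over the pixel grid and $\tau_{\theta_j}$ is the geometric transformation. The kernel proposed there is $(u_1,u_2)\mapsto\rho(u_1)\rho(u_2)$, with the cubic of Keys \cite{Keys},
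\[
\rho(t)=\begin{cases}
\frac32|t|^3-\frac52|t|^2+1,&|t|<1,\\[2pt]
-\frac12|t|^3+\frac52|t|^2-4|t|+2,&1\le|t|<2,\\[2pt]
0,&|t|\ge2.
\end{cases}
\]
Since $\rho''(1^-)=4$ and $\rho''(1^+)=2$, the map $\ma{S}$ is not $\mathcal{C}^2$, even for translations. However, $\rho$ is continuous and its one-sided first derivatives agree at $0$, $\pm1$ and $\pm2$, so $\rho'$ is Lipschitz. Assumption (A2) thus holds whenever $\tau_{\theta_j}$ is polynomial in $\theta_j$. This covers the translations, affine maps and approximate homographies of \cite{PV}. In these cases $Q$ is piecewise polynomial. If $f$ is semi-algebraic, then so is $L$, which therefore has the \KL{} property \cite[Section 4.3]{ABRS}.

\subsection{Scope and limitations of the proof}
The standard proofs also show that the trajectory has finite length. This is not part of the theorem, but it can be recovered afterwards. Once $V_k\to0$ is known, \eqref{eq:onestep} gives $d_{k+1}\le W_k-W_{k+1}$ for all large $k$, where $W_k=d_k+\frac ba\varphi(e_k)\ge0$ (the case $e_k=0$ is immediate). Hence $\sum_k d_k<\infty$.

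The argument with $V_k$ uses only \eqref{eq:a}, (F1), (F2) and the \KL{} inequality at one point. It therefore applies to any descent method with these properties, including those of \cite[Theorem 2.9]{ABS}. Our weaker hypotheses, on the other hand, are a by-product, and the trapping argument could also be adapted to them. As in \cite{PV}, the subproblems are solved exactly, and the limit need not be a global minimizer.

\section{Conclusion}
\label{sec:concl}
We proved the convergence theorem of \cite{PV} directly from the definition of the algorithm, using only basic subdifferential calculus. The passage from one cluster point to the whole sequence, previously delegated to an abstract theorem, reduces to the implication \eqref{eq:key}.

\appendix
\section{}
\label{app}
We check here the facts (F1) and (F2) for a cluster point $z^*=(x^*,\theta^*)$.

First, set $R=\norm{x^*}+1$, and let $k\ge k_0$ satisfy $\norm{z^k-z^*}\le1$. Both $z^k$ and the intermediate point $w^k=(x^k,\theta^{k-1})$ lie in $K_R$. By \eqref{eq:quad}, $g$ equals $\norm{\cdot}^2/(2\mu)$ near $x^k-x^{k-1}$. In the iteration that produces $z^k$, the optimality conditions for \eqref{eq:step1} and for $\kappa$ times \eqref{eq:step2} are therefore
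\begin{align*}
-\kappa\nabla_xQ(w^k)-\frac{\lambda_x^{k-1}}{2\mu}(x^k-x^{k-1})&\in\partial f(x^k),\\
-\kappa\nabla_{\theta_j}Q(w^k)-\kappa\ma{M}_j^k(\theta_j^k-\theta_j^{k-1})&\in\partial\iota_{\Theta_j}(\theta_j^k),\qquad j=1,\dots,l.
\end{align*}
All the gradients are taken at the same point $w^k$. The conditions thus combine into the single inclusion $-\kappa\nabla Q(w^k)-\ma{B}_k(z^k-z^{k-1})\in\partial F(z^k)$, where $\ma{B}_k$ is block diagonal and, by \eqref{eq:M}, has norm at most $\beta=\max\{\bar\lambda/(2\mu),\kappa C_R\}$. By \eqref{eq:sum},
\[
v^k=\kappa\big(\nabla Q(z^k)-\nabla Q(w^k)\big)-\ma{B}_k(z^k-z^{k-1})\in\partial L(z^k).
\]
Since $\norm{z^k-w^k}\le d_k$, (F1) holds with $b=\kappa\Lambda_R+\beta$.

Second, for the same indices $k$, the inclusion $v^k-\kappa\nabla Q(z^k)\in\partial F(z^k)$ means that, for all $u$,
\[
F(u)\ge L(z^k)-\kappa Q(z^k)+\scp{v^k-\kappa\nabla Q(z^k)}{u-z^k}.
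\]
Along a subsequence converging to $z^*$, we have $v^k\to0$, by (F1) and $d_k\to0$. In the limit,
\begin{equation}
\label{eq:limit}
F(u)\ge L^*-\kappa Q(z^*)-\kappa\scp{\nabla Q(z^*)}{u-z^*}\qquad\text{for all }u.
\end{equation}
The choice $u=z^*$ gives $L(z^*)\ge L^*$, and lower semicontinuity gives $L(z^*)\le L^*$. Thus $L^*-\kappa Q(z^*)=F(z^*)$, and \eqref{eq:limit} states that $-\kappa\nabla Q(z^*)\in\partial F(z^*)$, that is, $0\in\partial L(z^*)$. This proves (F2). \qed

\end{document}
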